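# Sampling after the individual is observed: a misclassification rate adjusted classifier with minimal expected sample size for multiclass, high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sample size formulas for distance-based classification make no use of the individual to be classified. We ask how many training observations are needed if they may be collected after that individual is seen. For two classes, we give a sequential procedure that meets prespecified misclassification rates with the minimax expected sample size, including the constant, as the dimension grows. For $k$ classes and a small rate $\alpha$, we determine the minimax coefficient of $\log(1/\alpha)$ for every configuration of the means. Sampling without regard to the individual can cost far more: for multivariate $t_\nu$ data it needs order $\alpha^{-2/\nu}$ in place of $\log(1/\alpha)$. Finally, if the squared distances between the means are within a factor $D$ of one another, $8\le D\le k$, we show that the coefficient averaged over the classes is $\exp\{\Theta(\sqrt{\log k\log D})\}$ in the worst configuration. The existing formula is linear in $k$.

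**Keywords** Distance-based classifier · HDLSS · Minimax lower bound · Sample size determination · Sequential design

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) classification, the variables far outnumber the training observations. Hall et al. (2005) described the geometry of such data, and Chan and Hall (2009) gave a scale-adjusted distance-based classifier. Aoshima and Yata (2011, 2014) asked how many observations would guarantee prespecified error rates. Their misclassification rate adjusted classifier (MRAC) computes a second-stage sample size from pilot data, and the individual to be classified plays no part in that computation. Yet the individual sometimes comes first. A forensic trace or one costly measurement is at hand, and reference material is then collected in order to identify it. In this paper, we determine how small the training sample can be in that situation.

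Let $\pi_1,\dots,\pi_k$ be $p$-variate populations with unknown means $\mu_i$ and covariance matrices $\Sigma_i$. Let $x_0$ be an observation from one of them, independent of the training data. Put $\Delta_{ij}=\|\mu_i-\mu_j\|^2$. Given a prespecified separation $\Delta_L>0$, we measure sample sizes in units of
$$C=\max_i\operatorname{tr}(\Sigma_i^2)/\Delta_L^2 .$$
We keep $k$ fixed, let $p\to\infty$, and assume the following.

**(B-i)** The variables $\{v^{\mathrm T}(x-\mu_l)\}^2/v^{\mathrm T}\Sigma_lv$, $x\in\pi_l$, are uniformly integrable over all $p$, $l$ and $v$ with $v^{\mathrm T}\Sigma_lv>0$.

**(B-ii)** $C\to\infty$, and for $i\ne j$, $\Delta_{ij}\ge\Delta_L$ and $\Delta_{ij}/\Delta_L\to d_{ij}<\infty$.

**(B-iii)** $(\mu_i-\mu_j)^{\mathrm T}\Sigma_l(\mu_i-\mu_j)/\Delta_L^2\to0$ for all $i,j,l$.

We put $d_{ii}=0$ and call $d=(d_{ij})$ the *configuration*. It can be written as $d_{ij}=\|g_i-g_j\|^2$ with points $g_1,\dots,g_k\in\mathbb R^k$ at mutual distances at least 1.

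*Remark 1* Model (A-i) of Aoshima and Yata (2014) bounds the kurtosis of every projection, so it implies (B-i). The multivariate $t_\nu$ distributions, $\nu>2$, also satisfy (B-i). Condition (B-iii) is their (A-iii) when $k=2$, and otherwise extends their (A-vi) to a third class. We do not need their eigenvalue condition (A-ii), but we do require $\Delta_{ij}/\Delta_L$ to stay bounded. If the eigenvalues are bounded and $\Delta_L\to\infty$, then $C=o(p)$, which is the HDLSS situation.

A *procedure* repeatedly chooses a class and draws one observation from it, stops with probability one, and classifies $x_0$. Its choices may depend on $x_0$, past observations and independent randomization. We call it *blind* if sampling and stopping do not depend on $x_0$. We write $N_l$ for the number of observations from $\pi_l$ and put $N=\sum_lN_l$. When $x_0\in\pi_i$, we denote expectation by $E_i$ and the misclassification rate by $e(i)$.

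Let $z_a$ be the upper $a$ point of $N(0,1)$, and suppose for comparison that the traces $\operatorname{tr}(\Sigma_i^2)$ are equal. For two classes with rates $\alpha_1,\alpha_2$, and for $k$ classes with a common rate $\alpha$, the MRAC takes respectively
$$N\sim4(z_{\alpha_1}+z_{\alpha_2})^2C\qquad\text{and}\qquad N\sim8kz_{\alpha/(k-1)}^2C. \tag{1}$$
The latter is about $16kC\log(1/\alpha)$ for small $\alpha$. The MRAC is blind, as is its quadratic version in Aoshima and Yata (2015).

Optimality results for centroid rules concern samples of fixed size. Hall and Pham (2010) proved rate optimality, Ndaoud (2022) treated the sharp isotropic Gaussian exponent, and Minsker et al. (2021) obtained the anisotropic exponent up to constants. Sequential classification with training data was studied by Haghifam et al. (2021) and Li and Wang (2024). The latter allow sequential training with a fixed test sequence, for two classes on a fixed finite alphabet and a growing test sequence. To our knowledge, the corresponding problem for one high-dimensional individual has not been treated.

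Our procedures adapt the test of Wald (1945), the design principle of Chernoff (1959), and its staged form due to Kiefer and Sacks (1963). What is new is the reduction that makes these tools applicable, the proof that no other use of the $p$-variate data needs fewer observations, and the analysis of the resulting constants.

In Sect. 2, we give the two-class procedure. In Sect. 3, we treat $k$ classes. In Sect. 4, we give matching lower bounds and larger bounds for blind procedures. In Sect. 5, we determine how the cost depends on $k$. All proofs are in Sect. 6.

## 2 Two-class classification

### 2.1 Scores of the training observations

Once $x_0$ is known, each training observation can be reduced to one number. We describe this for general $k$. Choose a pilot size $m$ with
$$m/C\to0\quad\text{and}\quad C/m^2\to0, \tag{2}$$
and take three independent pilot samples of size $m$ from each class. From the first, compute the sample means $\bar x_l$ and covariance matrices $S_l$. Put $\hat d_{ll}=0$ and
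$$\hat d_{jl}=\max\Big\{1,\ \frac{\|\bar x_j-\bar x_l\|^2-\operatorname{tr}(S_j+S_l)/m}{\Delta_L}\Big\}\quad(j\neq l),\qquad v=\frac{x_0-k^{-1}\sum_l\bar x_l}{\Delta_L}.$$
The *score* of any further observation $x$ from $\pi_l$ is
$$u=\frac1{2k}\sum_j\hat d_{jl}-v^{\mathrm T}x+m^{1/2}\varepsilon ,$$
where $\varepsilon$ is a new independent $N(0,1)$ variable. The last term has negligible cost and serves only to exclude degenerate variances. Let $\hat\sigma_l^2$ be the product of the sample standard deviations of the scores in the second and third pilot samples from $\pi_l$.

Let $\mathcal F$ be generated by $x_0$ and the pilot stage. Given $\mathcal F$, later scores from $\pi_l$ are i.i.d. with variance $\sigma_l^2=v^{\mathrm T}\Sigma_lv+m$. We denote their conditional mean by $\rho_l$.

**Lemma 1** *Assume (B-i) to (B-iii) and (2). Let $x_0\in\pi_i$ and $Q_l=(x_0-\mu_i)^{\mathrm T}\Sigma_l(x_0-\mu_i)/\Delta_L^2$.*

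(a) *We have $\hat d_{jl}=d_{jl}+o_p(1)$ and $\hat\sigma_l/\sigma_l=1+o_p(1)$. For an $\mathcal F$-measurable $\theta$ not depending on $l$,*
$$\rho_l=\theta+d_{il}/2+o_p(1). \tag{3}$$

(b) *Each of $\sigma_l^2$, $\hat\sigma_l^2$ and $\hat\sigma_l^4/\sigma_l^2$ differs from $Q_l$ by $o(C)$ in $L^1$. The variables $Q_l/C$ are uniformly integrable, and $E_iQ_l=\operatorname{tr}(\Sigma_i\Sigma_l)/\Delta_L^2\le C$.*

### 2.2 Sequential procedure

Let $k=2$ and $\alpha_1,\alpha_2\in(0,1/2)$. Draw observations in pairs, one from each class, with scores $(u_{1s},u_{2s})$, $s=1,2,\dots$. Continue while
$$\log\frac{\alpha_1}{1-\alpha_2}<Z_n=\frac{\hat d_{12}}{\hat\sigma_1^2+\hat\sigma_2^2}\sum_{s=1}^n(u_{2s}-u_{1s})<\log\frac{1-\alpha_1}{\alpha_2}. \tag{4}$$
Classify $x_0$ into $\pi_1$ if the upper boundary is crossed, and into $\pi_2$ otherwise. Define
$$K(a,b)=(1-a)\log\frac{1-a}{b}+a\log\frac{a}{1-b}.$$

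**Theorem 1** *Assume (B-i) to (B-iii) and (2). For the procedure (4) and $\{i,j\}=\{1,2\}$, it holds as $p\to\infty$ that $e(i)\to\alpha_i$ and*
$$E_iN=4K(\alpha_i,\alpha_j)\frac{\operatorname{tr}(\Sigma_i^2)+\operatorname{tr}(\Sigma_1\Sigma_2)}{\Delta_{12}^2}+o(C).$$

Table 1 evaluates the limiting formulas. At customary rates, about half of the MRAC sample suffices. The ratio tends to $1/4$ as $\alpha_1=\alpha_2\to0$.

**Table 1** Limits of the sample size divided by $C$ when $\Sigma_1=\Sigma_2$ and $\Delta_{12}=\Delta_L$

| $(\alpha_1,\alpha_2)$ | MRAC | (4), $x_0\in\pi_1$ | (4), $x_0\in\pi_2$ |
|---|---|---|---|
| (0.10, 0.10) | 26.3 | 14.1 | 14.1 |
| (0.05, 0.15) | 28.8 | 12.9 | 17.1 |
| (0.05, 0.05) | 43.3 | 21.2 | 21.2 |
| (0.01, 0.01) | 86.6 | 36.0 | 36.0 |

## 3 Multiclass classification

### 3.1 Sample size determination

By (3), the mean scores reproduce the $i$th row of $d$, up to an unknown constant. A third class $\pi_l$ can therefore help to separate $\pi_i$ from $\pi_j$, which the pairwise comparisons of the MRAC do not exploit. For fixed samples, related ideas are the distance features of Dutta and Ghosh (2016) and the transfer between tasks in Nguyen and Couillet (2023).

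For a probability vector $w=(w_1,\dots,w_k)$, let $\operatorname{Var}_w$ and $\operatorname{Cov}_w$ refer to an index $l$ drawn from $w$. Define
$$V_{ij}(w)=\operatorname{Var}_w\Big(\frac{d_{il}-d_{jl}}2\Big),\qquad \frac1{T_i}=\max_w\min_{j\ne i}V_{ij}(w). \tag{5}$$
Let $\hat V_{ij}$ and $\hat T_i$ be the same quantities computed from $\hat d$. Let $\hat w^{(i)}$ be a maximizer, chosen as a measurable function of $\hat d$.

### 3.2 Multi-stage procedure

Fix $\alpha\in(0,1/2)$ and put $\eta=1/\{k^2\log(2k/\alpha)\}$. To *sample $\pi_l$ with precision $t$* means to draw $\lceil t\hat\sigma_l^2\rceil+m$ new observations from $\pi_l$ and compute their mean score $\bar u_l$.

(Step 1) Sample each class with precision $8z_\eta^2$. Let $i_0$ minimize $\bar u_l$.

(Step 2) Put $w=\hat w^{(i_0)}$ and $t=\hat T_{i_0}(z_{\alpha/2}+z_\eta)^2$. Sample each $\pi_l$ with precision $tw_l$, and compute
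$$W_j=\Big\{\frac{t}{\hat V_{i_0j}(w)}\Big\}^{1/2}\operatorname{Cov}_w\Big(\frac{\hat d_{jl}-\hat d_{i_0l}}2,\ \frac{\hat d_{jl}}2-\bar u_l\Big),\qquad j\ne i_0 .$$
If every $W_j$ exceeds $z_{\alpha/2}$, classify $x_0$ into $\pi_{i_0}$ and stop.

(Step 3) Otherwise, sample each class with precision $8z_{\alpha/(2k)}^2$ and choose the class that minimizes $\bar u_l$.

**Theorem 2** *Assume (B-i) to (B-iii) and (2). For Steps 1 to 3 and every $i$, it holds as $p\to\infty$ that $\limsup e(i)\le\alpha$ and*
$$\limsup E_iN/C\le T_i(z_{\alpha/2}+z_\eta)^2+8kz_\eta^2+62. \tag{6}$$
*The right side is $\{2T_i+o(1)\}\log(1/\alpha)$ as $\alpha\to0$.*

*Remark 2* This procedure is designed for small $\alpha$. The term $8kz_\eta^2$ has order $k\log k+k\log\log(1/\alpha)$, so (6) improves on (1) only when $\alpha$ is small relative to $1/k$. Also, the savings in Theorems 1 and 2 concern a given individual. A blind sample can be reused for any number of individuals.

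## 4 Lower bounds on the sample size

Throughout this section, observations from $\pi_l$ have the form
$$x=\mu_l+R\Sigma^{1/2}z,\qquad z\sim N_p(0,I_p). \tag{7}$$
Here $\Sigma$ is positive definite with largest eigenvalue $o(\Delta_L)$, and $C\to\infty$. The variable $R>0$ is independent of $z$ and has a fixed law with $ER^2=1$ and $\kappa=ER^{-2}<\infty$. Then (B-i) holds, and (B-ii) implies (B-iii).

Fix a configuration $d$. We call a sequence of means *permitted* if it satisfies (B-ii) with this $d$. We call a procedure *valid* for $\alpha_1,\dots,\alpha_k\in(0,1/2)$ if $\limsup e(i)\le\alpha_i$ for all $i$ along every permitted sequence. The procedure may know $\Sigma$, $d$ and the law of $R$.

### 4.1 Arbitrary procedures

**Theorem 3** *Assume (7) with $R=1$. For any valid procedure and any weights $\gamma_1,\dots,\gamma_k\ge0$, there is a permitted sequence along which*
$$\liminf_{p\to\infty}\sum_i\gamma_i\frac{E_iN}{C}\ge2\sum_i\gamma_iT_i\min_{j\ne i}K(\alpha_i,\alpha_j).$$

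When $k=2$, we have $T_i=4/d_{12}^2$. Also, $K(\alpha,\alpha)\sim\log(1/\alpha)$ as $\alpha\to0$. Theorems 1 to 3 thus give the following result.

**Corollary 1** *Over populations satisfying (B-i) to (B-iii) with configuration $d$, the minimax limiting value of $E_iN/C$, subject to the prespecified rates, is*

(a) *$8K(\alpha_i,\alpha_j)/d_{12}^2$ for $k=2$ and all $\alpha_1,\alpha_2\in(0,1/2)$;*

(b) *$\{2T_i+o(1)\}\log(1/\alpha)$ for any $k$ and a common rate $\alpha\to0$.*

*One procedure attains the value for all $i$ simultaneously, without knowing $d$ or the covariance matrices.*

### 4.2 Blind procedures

**Theorem 4** *Assume (7), $d_{ij}=1$ for all $i\ne j$, and $\alpha_1=\dots=\alpha_k=\alpha$. Let $r>0$ satisfy $\varrho=P(R\ge r)>2\alpha$. For any valid blind procedure, there is a permitted sequence along which*
$$\liminf_{p\to\infty}EN/C\ge4k\kappa^{-1}r^2K(\alpha/\varrho,\alpha/\varrho).$$

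*Remark 3* For Gaussian data the bound is $4kK(\alpha,\alpha)$, so no blind procedure avoids the factor $k$ in (1). For $t_\nu$ data, $R^2=(\nu-2)/\chi_\nu^2$ and $P(R\ge r)$ has order $r^{-\nu}$. Taking $\varrho=4\alpha$ gives a lower bound of order $k\alpha^{-2/\nu}$, while Theorems 1 and 2 hold unchanged. A blind sample has to be large enough for the rare individual with a large $R$. Our procedures pay for such an individual only when one occurs.

## 5 Dependence on the number of classes

### 5.1 Examples

*Equidistant means.* Let $d_{ij}=1$ for $i\neq j$. By concavity and symmetry, we may take $w_j=(1-x)/k$ for $j\ne i$ and $w_i=w_j+x$ in (5). Then $4V_{ij}=2/k+x(1-2/k)-x^2$, so
$$T_i=16k^2/(k+2)^2\in[4,16). \tag{8}$$
To first order in $\log(1/\alpha)$, any number of equidistant classes thus costs less than the MRAC spends on two.

*Collinear means.* Let $d_{ij}=(i-j)^2$. Then $V_{ij}(w)=(i-j)^2\operatorname{Var}_w(l)$, so $T_i=4/(k-1)^2$. The optimal design puts all its weight on the two extreme classes, whichever class is being confirmed. Here, adding classes lowers the leading term.

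### 5.2 Least favorable configurations

Put $\bar T=k^{-1}\sum_iT_i$. By Theorems 2 and 3, $2\bar TC\log(1/\alpha)$ is, to first order, the minimax cost for an individual from a uniformly chosen class.

**Theorem 5** *Every configuration satisfies*
$$T_i\le(1+\sqrt{k-1})^2\quad\text{and}\quad\bar T\le4+8\sqrt k .$$
*For every $k$, the first bound is attained by a class in some configuration.*

Thus one class can have a cost linear in $k$, but most classes cannot. The second bound is a Euclidean analogue of the square-root bound for average witness sets in Kushilevitz et al. (1996). When the distances are comparable, much more is true.

**Theorem 6** *Let $M(k,D)$ be the supremum of $\bar T$ over configurations of $k$ classes with $1\le d_{ij}\le D$ for $i\ne j$. Then*
$$M(k,D)\le2\exp\{12\sqrt{\log k\,\log(8D)}\}.$$
*Conversely, for an absolute constant $c_0>0$,*
$$M(k,D)\ge\exp\{c_0\sqrt{\log k\,\log D}\}\quad\text{whenever } 8\le D\le k.$$

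*Remark 4* For fixed $D\ge8$, the worst average cost grows faster than every power of $\log k$ and more slowly than every power of $k$. Without a bound on $D$, it lies between constant multiples of $k^{1/12}$ and $k^{1/2}$; see Sect. 6.7. We have not determined that exponent.

## 6 Proofs

### 6.1 Proof of Lemma 1

The numerator in $\hat d_{jl}$ is the usual unbiased U-statistic for $\Delta_{jl}$ (Chen and Qin 2010). Its variance is
$$\frac{2\operatorname{tr}(\Sigma_j^2+\Sigma_l^2)}{m(m-1)}+\frac{4\operatorname{tr}(\Sigma_j\Sigma_l)}{m^2}+\frac{4(\mu_j-\mu_l)^{\mathrm T}(\Sigma_j+\Sigma_l)(\mu_j-\mu_l)}m=o(\Delta_L^2).$$
Hence $\hat d_{jl}=d_{jl}+o_p(1)$.

Let $\bar\mu=k^{-1}\sum_l\mu_l$ and take $\sum_lg_l=0$. The vector $\Delta_Lv$ has mean $\mu_i-\bar\mu$ and covariance matrix $\Sigma_i+\sum_j\Sigma_j/(k^2m)$. By (B-iii), $v^{\mathrm T}(\mu_l-\bar\mu)=g_i^{\mathrm T}g_l+o_p(1)$. Since $k^{-1}\sum_jd_{jl}-\|g_l\|^2$ does not depend on $l$, (3) follows.

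The inequality $(X+Y)^2/(a+b)\le X^2/a+Y^2/b$ and (B-i) show that the conditional laws of $(u-\rho_l)^2/\sigma_l^2$ lie in one uniformly integrable family. The law of large numbers holds in $L^1$, uniformly over such a family. Now $\hat\sigma_l^4$ is a product of two conditionally independent sample variances. Given $x_0$ and the first pilot samples, the expectation of $|\hat\sigma_l^4/\sigma_l^4-1|$ therefore tends to zero uniformly. The same holds for the smaller variable $|\hat\sigma_l^2/\sigma_l^2-1|$. This completes (a).

Write $v=(x_0-\mu_i)/\Delta_L+v'$. Then $E(v'^{\mathrm T}\Sigma_lv')\le C/m+o(1)$, and Schwarz's inequality gives $E|\sigma_l^2-Q_l|=o(C)$. The other two $L^1$ statements follow from the preceding paragraph. Finally, expanding $Q_l/C$ in the eigenvectors of $\Sigma_l$ writes it as a combination of the variables in (B-i), with nonnegative weights of sum at most 1. It is therefore uniformly integrable. □

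In the next two proofs, $G_p\in\mathcal F$ is an event with $P(G_p)\to1$ on which the errors in Lemma 1(a) are bounded by a deterministic null sequence. We also use that the central limit theorem is uniform over distributions with uniformly integrable standardized squares.

### 6.2 Proof of Theorem 1

By symmetry, let $x_0\in\pi_1$. Denote the boundaries in (4) by $-b$ and $a$, and the number of pairs by $n_*$. Put $\sigma^2=\sigma_1^2+\sigma_2^2\ge2m$ and $\hat\sigma^2=\hat\sigma_1^2+\hat\sigma_2^2$.

There is a constant $n_0$ such that, given $\mathcal F$, a sum of $n\ge n_0$ score differences falls in any given interval of length $2\sigma\sqrt n$ with probability at most $3/4$. Split the pairs into blocks of length $n_1=n_0+\lceil(a+b)^2\hat\sigma^4/\sigma^2\rceil$. The procedure survives a block only if the block sum has absolute value below $(a+b)\hat\sigma^2\le\sigma\sqrt{n_1}$. Hence
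$$P(n_*>sn_1\mid\mathcal F)\le(3/4)^s,\qquad s=1,2,\dots. \tag{9}$$
Since $\hat\sigma^4/\sigma^2\le\sum_l\hat\sigma_l^4/\sigma_l^2$, Lemma 1(b) gives $E(n_*;G_p^c)=o(C)$.

Now condition on any sequence of outcomes in $G_p$. By (3) and Donsker's theorem under Lindeberg's condition, the process $Z_{\lfloor t\sigma^2/d_{12}^2\rfloor}$ converges weakly to $t/2+B(t)$, where $B$ is standard Brownian motion. The limit leaves $(-b,a)$ through $-b$ with probability
$$(1-e^{-a})/(e^b-e^{-a})=\alpha_1 .$$
Its mean exit time is $2\{(1-\alpha_1)a-\alpha_1b\}=2K(\alpha_1,\alpha_2)$.

The exit time and exit side are almost surely continuous functionals of the path, and (9) makes $n_*/\sigma^2$ uniformly integrable along the sequence. Thus, uniformly on $G_p$, the conditional error tends to $\alpha_1$ and
$$E(n_*\mid\mathcal F)=\{2K(\alpha_1,\alpha_2)+o(1)\}\sigma^2/d_{12}^2 .$$
Since $N=2n_*+6m$, Lemma 1(b) completes the proof. □

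### 6.3 Proof of Theorem 2

Let $s=\sqrt{k-1}$, and use the square-root allocation $w_i=1/(1+s)$ and $w_j=1/\{s(1+s)\}$ for $j\ne i$. The values of $(d_{il}-d_{jl})/2$ at $l=i$ and $l=j$ differ by $d_{ij}\ge1$, so $V_{ij}(w)\ge w_iw_j/(w_i+w_j)$. The same holds for $\hat d$, and therefore
$$T_i,\ \hat T_i\le(1+s)^2\le2k. \tag{10}$$
By continuity, $\hat T_i\to T_i$ in probability.

Let $x_0\in\pi_i$. We work on $G_p$, conditionally on $\mathcal F$ and the earlier steps. Each batch has at least $m$ observations, so the independent means $\bar u_l$ and their linear combinations are uniformly asymptotically normal. A mean of precision $t>0$ has variance at most $\{1+o(1)\}/t$.

For $j\ne i$, the difference $\bar u_j-\bar u_i$ has mean at least $1/2-o(1)$. Hence Step 1 selects $j$ with probability at most $\eta+o(1)$, and Step 3 errs with probability at most $\alpha/2+o(1)$.

In Step 2, $\theta$ cancels from each $W_j$, and $W_j$ has variance at most $1+o(1)$. If $i_0\ne i$, then $W_i$ has mean $o(1)$ by (3), so $i_0$ is accepted with probability at most $\alpha/2+o(1)$. This proves $\limsup e(i)\le\alpha$.

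If $i_0=i$, then $W_j$ has mean
$$\{t\hat V_{ij}(w)\}^{1/2}+o(1)\ge z_{\alpha/2}+z_\eta+o(1),$$
so each comparison fails with probability at most $\eta+o(1)$. Step 3 is thus reached with conditional probability at most $2k\eta+o(1)$.

It remains to count observations. By Lemma 1(b) and (10), we may replace $\hat\sigma_l^2$ by $Q_l$ and ignore $G_p^c$, the pilot samples and the added terms $m$, at a total cost of $o(C)$. The variables $Q_l$ depend only on $x_0$, so they are independent of every $\hat T_j$ and $\hat w^{(j)}$. Put $\Lambda=\log(2k/\alpha)$. From $z_a^2\le2\log(1/a)$, we have $(z_{\alpha/2}+z_\eta)^2\le15\Lambda$ and $z_{\alpha/(2k)}^2\le2\Lambda$. The limiting contributions to $E_iN/C$ are at most:

- $8kz_\eta^2$ from Step 1;
- $T_i(z_{\alpha/2}+z_\eta)^2$ from Step 2 with $i_0=i$;
- $k\eta\cdot2k\cdot15\Lambda=30$ from Step 2 with $i_0\ne i$;
- $2k\eta\cdot16k\Lambda=32$ from Step 3.

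Their sum is (6). The last assertion follows from $z_\eta=o(z_{\alpha/2})$. □

### 6.4 A dual formula

**Lemma 2** *The number $T_i$ is the maximum of $\sum_{j\ne i}a_{ij}$ over all $a_{ij}\ge0$ and all points $c$ such that*
$$\sum_{j\ne i}a_{ij}\{(g_l-c)^{\mathrm T}(g_j-g_i)\}^2\le1\quad\text{for all }l. \tag{11}$$

*Proof* We have $V_{ij}(w)=\operatorname{Var}_w\{g_l^{\mathrm T}(g_j-g_i)\}$. For a probability vector $(q_j)_{j\ne i}$,
$$\sum_jq_jV_{ij}(w)=\min_c\sum_lw_l\sum_jq_j\{(g_l-c)^{\mathrm T}(g_j-g_i)\}^2,$$
and the minimum is attained in the convex hull of the $g_l$. The left side is concave in $w$ and linear in $q$. The double sum is linear in $w$ and convex in $c$. Two applications of the minimax theorem give
$$1/T_i=\min_{q,c}\max_l\sum_jq_j\{(g_l-c)^{\mathrm T}(g_j-g_i)\}^2 .$$
Rescaling $q$ gives the claim. □

### 6.5 Proofs of Theorems 3 and 4

As in the fixed-sample bounds of Ndaoud (2022) and Minsker et al. (2021), we put a prior on the means. We then move the means slightly, in a direction depending on $x_0$, so that the same $x_0$ becomes a typical member of another class.

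We use Lemma 1 of Kaufmann et al. (2016). It states that, if a procedure samples from laws $P_l$ or from mutually absolutely continuous laws $P_l'$, then any event $A$ determined at stopping satisfies
$$K\{1-P(A),P'(A)\}\le\sum_lE(N_l)\,\mathrm{KL}(P_l,P_l'), \tag{12}$$
where KL is the Kullback–Leibler divergence.

*The prior.* After a rotation, let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1$ largest. Put
$$\tau=\operatorname{tr}(\Sigma^2),\qquad\epsilon=(\lambda_1^2/\tau)^{1/4},\qquad b_s=(1+\epsilon)\Delta_L\lambda_s/\tau .$$
Then $\epsilon\to0$ and $\sum_sb_s^2=(1+\epsilon)^2/C$. Let $\Xi$ be the $p\times k$ matrix with rows $(\lambda_sb_s)^{1/2}\zeta_s^{\mathrm T}$, where the $\zeta_s$ are independent $N_k(0,I_k)$. Define the prior $\Pi$ by $\mu_l=\mu_0+\Xi g_l$, with an independent $\mu_0\sim N_p(0,C\Delta_LI_p)$.

Under $\Pi$, $\Delta_{jl}$ has mean $(1+\epsilon)\Delta_Ld_{jl}$ and relative variance at most $2\epsilon^4$. Hence the set
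$$\Theta_p=\{\mu:\ d_{jl}\le\Delta_{jl}/\Delta_L\le(1+2\epsilon)d_{jl}\text{ for all }j,l\}$$
has prior probability tending to 1. Every sequence chosen from these sets is permitted, so validity gives $\sup_{\Theta_p}e(i)\le\alpha_i+o(1)$.

Let $R_0$ be the scale variable of $x_0$. Let $P_i^*$ be the joint law under $\Pi$ when $x_0\in\pi_i$, conditioned on $R_0\ge r$. For Theorem 3, take $r=\varrho=\kappa=1$.

*The shift.* Fix a point $c$, and put $f_l=g_l-c$ and $\tilde\mu_0=\mu_0+\Xi c$, so that $\mu_l=\tilde\mu_0+\Xi f_l$. The laws of $(\tilde\mu_0,\Xi)$ and $(\mu_0,\Xi)$ have divergence $O(1/C)$. In computing probabilities, we may therefore treat $\tilde\mu_0$ as independent of $\Xi$, with error $o(1)$.

Put $y=\Sigma^{-1/2}(x_0-\tilde\mu_0)/R_0$ and $\beta_s=b_s/R_0^2$. Under $P_i^*$, we have $y_s=\beta_s^{1/2}\zeta_s^{\mathrm T}f_i+z_s$ with standard normal $z_s$. Let $\omega=(\tilde\mu_0,R_0,y,\zeta)$. For $j\ne i$ and $h=g_j-g_i$, obtain $\omega'$ from $\omega$ by replacing $\zeta_s$ with
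$$\zeta_s'=\zeta_s+\beta_s^{1/2}y_sh .$$
This leaves $x_0$ unchanged and has Jacobian 1. The residual for class $j$ becomes
$$z_s'=y_s-\beta_s^{1/2}\zeta_s'^{\mathrm T}f_j=z_s-\beta_s^{1/2}\zeta_s^{\mathrm T}h-\beta_sy_sh^{\mathrm T}f_j .$$
Given $R_0$, direct expansion yields
$$E\|\zeta_s'\|^2-k=\beta_s(\|f_j\|^2-\|f_i\|^2)+O(\beta_s^2),$$
$$Ez_s'^2-1=\beta_s(\|f_i\|^2-\|f_j\|^2)+O(\beta_s^2).$$
Half the sum of the left sides is the divergence of the law of $(\zeta_s',y_s)$ under class $i$ from the law of $(\zeta_s,y_s)$ under class $j$. The first-order terms cancel, so the total divergence is $O(\sum_s\beta_s^2)=O(1/C)$. By Pinsker's inequality, the law of $\omega'$ under $P_i^*$ is within $o(1)$ in total variation of the law of $\omega$ under $P_j^*$.

Let $\psi(\omega)$ be the probability that the procedure chooses $\pi_i$, given the means and the individual specified by $\omega$. It follows that
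$$E_i^*\psi(\omega)\ge1-\alpha_i/\varrho-o(1),\qquad E_i^*\psi(\omega')\le\alpha_j/\varrho+o(1). \tag{13}$$

*The information in one observation.* Let $\mu_l'$ be the means specified by $\omega'$. Conditioning on the scale variable of a training observation and using convexity, we get
$$\mathrm{KL}(P_l,P_l')\le\frac\kappa2\|\Sigma^{-1/2}(\mu_l'-\mu_l)\|^2=\frac{\kappa(h^{\mathrm T}f_l)^2}{2R_0^2}\sum_sb_s^2y_s^2 .$$
By Chebyshev's inequality, $C\sum_sb_s^2y_s^2\to1$ in probability. Choose an event of $P_i^*$-probability $1-o(1)$ on which this quantity is at most $1+o(1)$ and $\mu\in\Theta_p$.

Apply (12) to each pair $(\omega,\omega')$. This is legitimate because the two share $x_0$, and hence the sampling rule. Now average over the chosen event. The function $K(a,b)$ is jointly convex, and it decreases in each argument when $a+b<1$. Thus (13) gives
$$K\Big(\frac{\alpha_i}\varrho,\frac{\alpha_j}\varrho\Big)\le\frac{\kappa+o(1)}{2r^2C}\sum_ln_{il}\{(g_l-c)^{\mathrm T}(g_j-g_i)\}^2+o(1), \tag{14}$$
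where $n_{il}=\int_{\Theta_p}E_i(N_l\mid R_0\ge r)\,d\Pi$ depends on neither $j$ nor $c$.

*Theorem 3.* Take the optimal $a_{ij}$ and $c$ of Lemma 2. Multiply (14) by $a_{ij}$ and sum over $j$ to obtain
$$\sum_ln_{il}/C\ge2T_i\min_{j\neq i}K(\alpha_i,\alpha_j)-o(1).$$
Sum over $i$ with weights $\gamma_i$, and bound the integral by the supremum over $\Theta_p$.

*Theorem 4.* For a blind procedure, $n_{il}=n_l=\int_{\Theta_p}EN_l\,d\Pi$. Let $g_l$ be the $l$th coordinate vector divided by $\sqrt2$, and let $c=0$. Then (14) reads
$$(n_i+n_j)/C\ge8\kappa^{-1}r^2K(\alpha/\varrho,\alpha/\varrho)-o(1).$$
Averaging over all pairs gives the result. □

### 6.6 Proof of Theorem 5

The first bound is (10). For equality, let $\rho=1/(1+\sqrt{k-1})\le1/2$ and $g_i=0$. Let the other points be unit vectors with mutual inner products $\rho$. A suitable multiple $c$ of their sum has $c^{\mathrm T}g_j=\rho$ for all $j\ne i$. Then $a_{ij}=1/\{(k-1)\rho^2\}$ satisfies (11) with equality, so $T_i\ge\rho^{-2}$.

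For a general configuration, take optimal $a_{ij}$ in Lemma 2 for each $i$, and put $a_{ii}=0$. Then $\sum_{i,j}a_{ij}=k\bar T$. By (11) and the triangle inequality,
$$\sum_ja_{ij}\{(g_l-g_{l'})^{\mathrm T}(g_j-g_i)\}^2\le4\quad\text{for all }i,l,l'. \tag{15}$$
In particular, $a_{ij}\le4$. We also have the identity
$$(g_{i'}-g_i)^{\mathrm T}(g_j-g_i)+(g_i-g_{i'})^{\mathrm T}(g_j-g_{i'})=d_{ii'}. \tag{16}$$
For $i\ne i'$, the squares of its two terms sum to at least $1/2$. Hence (15) gives $\sum_j\min(a_{ij},a_{i'j})\le16$, and so $\sum_ja_{ij}a_{i'j}\le64$. By Schwarz's inequality,
$$k\bar T^2\le\sum_j\Big(\sum_ia_{ij}\Big)^2\le4k\bar T+64k^2 ,$$
which implies $\bar T\le4+8\sqrt k$. □

### 6.7 Proof of Theorem 6

*Upper bound.* From a large $\bar T$ we construct functions on the classes whose Gram matrices have larger and larger effective rank. That rank cannot exceed $k$.

Keep the matrix $(a_{ij})$ of Sect. 6.6, put $t=\bar T/2$, and take $g_1=0$, so that $\|g_l\|^2\le D$. By (10), $t\le k$. If $t<(512D)^8$, then $\log t\le\min\{\log k,24\log(8D)\}$, and the bound follows. We may therefore assume $t\ge(512D)^8$.

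Repeatedly delete any row or column whose current sum is below $t$. This removes less than $2kt=k\bar T$ in total, so a nonzero submatrix remains with all row and column sums at least $t$. Draw $(I,J)$ from this submatrix with probabilities proportional to $a_{ij}$. Let $I'$ be a conditionally independent copy of $I$ given $J$. By (15),
$$P(I'=I\mid I,J)\le\frac4t,\qquad E[\{(g_l-g_{l'})^{\mathrm T}(g_J-g_I)\}^2\mid I]\le\frac4t\quad\text{for all }l,l'. \tag{17}$$

Consider functions $\phi$ from the remaining rows to any Euclidean space, normalized by $E\|\phi(I)\|^2=1$. With $\tilde I$ an independent copy of $I$, define
$$H(\phi)^2=E\{\phi(I)^{\mathrm T}\phi(\tilde I)\}^2,\qquad F_\phi(s)=E\{e^{-sd_{II'}}\phi(I)^{\mathrm T}\phi(I')\},$$
$$\Psi(\phi)=\max_{0\le s\le\log(t/4)}e^{s/2}F_\phi(s).$$
The terms with $I=\tilde I$ and Schwarz's inequality give $H(\phi)^2\ge1/k$.

We claim that, if $\Psi(\phi)\ge t^{-1/16}$, there is a normalized $\phi'$ with
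$$\Psi(\phi')\ge\Psi(\phi)/(64D^2)\quad\text{and}\quad H(\phi')\le t^{-1/8}H(\phi). \tag{18}$$

Let $s$ attain $\Psi(\phi)$, and write $F=F_\phi(s)$. Separating the cases $I\neq I'$ and $I=I'$ gives $F\le e^{-s}+4/t\le2e^{-s}$. Therefore
$$F\ge\Psi(\phi)^2/2\ge t^{-1/8}/2 .$$
Also, $s<\log(t/4)$, since otherwise $\Psi(\phi)\le4t^{-1/2}$. The right derivative of $e^{s/2}F_\phi(s)$ at the maximizer is thus nonpositive. With $X=e^{-sd_{II'}}\phi(I)^{\mathrm T}\phi(I')$, this says that $E(Xd_{II'})\ge F/2$.

The Gaussian kernel is positive semidefinite, so there are unit vectors $\xi_i$ with $\xi_i^{\mathrm T}\xi_{i'}=e^{-sd_{ii'}}$. For a vector-valued $\chi$, put
$$L\chi(j)=E\{\xi_I\otimes\chi(I)\mid J=j\}.$$
Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the $L^2$ inner product and norm under the law of $I$ or of $J$. Then $\|L\chi\|_2^2=F_\chi(s)$. Define
$$A(j)=E\{\xi_I\otimes\phi(I)\otimes(g_J-g_I)\mid J=j\},\qquad B=L(\phi\otimes g).$$
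Since $A(j)+B(j)=L\phi(j)\otimes g_j$, we have $\|A+B\|_2^2\le DF$. By (16) and the symmetry between $I$ and $I'$,
$$\langle A,B\rangle=E\{Xg_{I'}^{\mathrm T}(g_J-g_I)\}=\tfrac12E(Xd_{II'})+E\{Xg_I^{\mathrm T}(g_J-g_I)\}.$$
Because $|X|\le\|\phi(I)\|\,\|\phi(I')\|$, Schwarz's inequality and (17) bound the last term in absolute value by $2t^{-1/2}\le F/8$. Hence $\langle A,B\rangle\ge F/8>0$, and consequently $\|A\|_2^2\le DF$.

Apply the adjoint of $L$ to $A$, giving
$$f(i)=L^*A(i)=E\{e^{-sd_{II'}}\phi(I')\otimes(g_J-g_{I'})\mid I=i\}.$$
From $\langle f,\phi\otimes g\rangle=\langle A,B\rangle$, we get $\|f\|_2^2\ge F^2/(64D)$. From $\|f\|_2^2=\langle Lf,A\rangle$, we get
$$\frac{\|Lf\|_2^2}{\|f\|_2^2}\ge\frac{\|f\|_2^2}{\|A\|_2^2}\ge\frac F{64D^2}.$$
So $\phi'=f/\|f\|_2$ satisfies the first part of (18).

For the second part, let $(\tilde I,\tilde J)$ be an independent copy of $(I,J)$, and note that $(I',J)$ has the law of $(I,J)$. Jensen's inequality and then (17), applied given $(I,\tilde I,\tilde J)$, yield
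$$H(f)^2\le E\big[\{\phi(I)^{\mathrm T}\phi(\tilde I)\}^2\{(g_J-g_I)^{\mathrm T}(g_{\tilde J}-g_{\tilde I})\}^2\big]\le\frac4tH(\phi)^2 .$$
Therefore
$$H(\phi')=\frac{H(f)}{\|f\|_2^2}\le512Dt^{-1/4}H(\phi)\le t^{-1/8}H(\phi),$$
which proves (18).

Start from $\phi\equiv1$, for which $\Psi\ge1$ and $H=1$. We can apply (18) a total of $n=1+\lfloor\log t/\{32\log(8D)\}\rfloor$ times. Then $k^{-1/2}\le t^{-n/8}$, so
$$(\log t)^2\le128\log k\,\log(8D).$$
This proves the upper bound.

*Lower bound.* Let $q$ be a power of 2 and $r\ge2$. For each $r$-dimensional subspace $U$ of $\mathbb F_q^{2r}$, let $e_U$ be its indicator vector scaled to unit length. Then $e_U^{\mathrm T}e_V=q^{-\partial(U,V)}$, where $\partial(U,V)=r-\dim(U\cap V)$. Take all the points $e_U$ and $qe_U$. Their number $k_0$ is at most $8q^{r^2}$, and their squared distances lie in $[1,2q^2]$.

We use the intersection numbers of the Grassmann graph (Brouwer et al. 1989, Theorem 9.3.3). Put $[s]=(q^s-1)/(q-1)$. Each $U$ has $q[r]^2$ neighbors $V$, meaning subspaces with $\partial(U,V)=1$. If $\partial(Y,U)=s$, then $q^{2s+1}[r-s]^2$ of these neighbors are at distance $s+1$ from $Y$, and $[s]^2$ are at distance $s-1$. The rest are at distance $s$.

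Let $V$ be a uniformly chosen neighbor. Since $q^s[r-s]=[r]-[s]$ and $[s]/[r]\le q^{s-r}$, the inner product $e_Y^{\mathrm T}(qe_V-e_U)$ equals:

- $(q-1)q^{-s}$ with probability at most $2q^{s-r}$;
- $(q^2-1)q^{-s}$ with probability at most $q^{2s-2r-1}$;
- zero otherwise, and always when $s=0$.

For $s\ge1$, its mean square is at most $2q^{2-s-r}+q^{3-2r}\le3q^{1-r}$. With $qe_Y$ in place of $e_Y$, the bound becomes $3q^{3-r}$. Lemma 2, with $c=0$ and equal weights on the points $qe_V$, now gives $T_i\ge q^{r-3}/3$ for every point $g_i=e_U$.

For $k\ge8q^{r^2}$, take $\lfloor k/k_0\rfloor$ mutually orthogonal copies of this set. Complete them to $k$ points with unit vectors orthogonal to all the others. The constraints (11) still hold, and at least $k/4$ of the points have the form $e_U$. Hence
$$\bar T\ge q^{r-3}/12. \tag{19}$$
Taking $r=6$ and $q$ as large as possible gives the order $k^{1/12}$ in Remark 4.

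Finally, let $8\le D\le k$ and $k\ge2^{39}$. Let $q$ be the largest power of 2 with $2q^2\le D$ and $8q^{36}\le k$. Let $r\ge6$ be the largest integer with $8q^{r^2}\le k$. Then $D\le q^{75}$, $(r+1)^2\log q>\log(k/8)$ and $r-3\ge3(r+1)/7$. By (19),
$$\log\{12M(k,D)\}\ge c_1\sqrt{\log k\,\log D}$$
for an absolute $c_1>0$. By (8), $M(k,D)\ge4$ always. After reducing the constant, this absorbs the factor 12 and covers $k<2^{39}$. □
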